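# Optimal Alignment of Temporal Knowledge Bases: Tight Bounds and Rigid Names

Claude

*Autonomous unpublished manuscript*

## Abstract

Aligning a temporal knowledge base (TKB) means editing its ABox sequence at least cost, so that the result is consistent and entails a given temporal conjunctive query. For $\mathcal{ALC}$, Fernández Gil, Patrizi, Perelli and Turhan solved this problem in triply exponential time and left rigid names open. We show that, without rigid names, exponential space suffices. This is tight: deciding whether an alignment exists is ExpSpace-complete, and alignments can require doubly exponential length. With rigid concept names, existence remains ExpSpace-complete and an optimal alignment is computable in doubly exponential space. If role names may be rigid too, an optimal alignment is still computable, but not in elementary time. The upper bounds assume positive rational edit costs that treat all fresh individuals alike. The lower bounds hold for unit costs.

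## 1 Introduction

A monitoring system often has to draw conclusions from a history of imperfect observations. In the ontology-based approach, the history is a sequence of ABoxes, background knowledge is a TBox, and a situation of interest is a temporal conjunctive query (TCQ), that is, an LTL formula whose atoms are conjunctive queries [2]. The situation is recognized when this temporal knowledge base (TKB) entails the query. One wrong or missing observation can destroy the entailment, so it is useful to know how far a history is from one that would be recognized.

For propositional histories, this question is studied as trace alignment [5]. In description logics, its closest relatives are abduction and query emptiness. Baader et al. [1] and Koopmann [9] bound the size of a single ABox that yields a desired consequence, and Klarman and Meyer [8] study temporal query abduction in DL-Lite.

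Fernández Gil et al. [6] introduced *TKB Alignment*, which asks for a cheapest sequence of insertions and deletions, of assertions and of whole ABoxes, after which an $\mathcal{ALC}$ TKB entails a TCQ. Their main theorem solves it in triply exponential time, which is to our knowledge the best published bound. They give no lower bound. They also leave open the case of *rigid* names, whose interpretation does not change over time.

In this paper, we determine the complexity of their problem and solve its extension by rigid names. For positive rational costs that do not distinguish between fresh individuals, we obtain the following.

| Rigid names | Existence of a solution | Computing an optimal solution |
|---|---|---|
| none | ExpSpace-complete | exponential space |
| concepts | ExpSpace-complete | doubly exponential space |
| concepts and roles | decidable | computable, but not in elementary time |

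The first row gives doubly exponential time. This cannot be improved to a lower level of the exponential hierarchy, because the output can be doubly exponentially long.

The first row combines known tools: merging individuals by type [1, 9], rolling up tree-shaped queries [13], and results on bad prefixes of LTL formulas [10, 11]. Rigid names need a different argument, since ABoxes at different time points now constrain each other. We show that, once a certain kind of time point has occurred often enough, repeating it gives no further information. For rigid concepts this happens after exponentially many occurrences. For rigid roles we obtain a computable bound from the Graham–Rothschild theorem [7], and we show that solutions have no elementary size bound.

All proofs are in the Appendix.

## 2 Preliminaries

We fix notation and collect the facts about $\mathcal{ALC}$ that we need. We write $[m]$ for $\{1,\dots,m\}$.

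### 2.1 Temporal Knowledge Bases and Queries

$\mathcal{ALC}$ concepts are built from concept names and $\top$ using $\neg$, $\sqcup$ and $\exists r.C$, with the usual semantics and abbreviations. A TBox $\mathcal T$ is a finite set of inclusions $C\sqsubseteq D$. An ABox is a finite set of assertions $A(a)$ and $r(a,b)$, where $A$ is a concept name. A TKB is a pair $(\mathcal T,\Lambda)$, where $\Lambda=\mathcal A_0\cdots\mathcal A_{\ell-1}$ is a sequence of ABoxes.

Some concept and role names may be declared *rigid*. A *model* of the TKB is an infinite sequence $\mathcal I_0\mathcal I_1\cdots$ of models of $\mathcal T$ over one domain, which agree on individual names and rigid names, such that $\mathcal I_i\models\mathcal A_i$ for $i<\ell$. A TKB is *consistent* if it has a model.

A TCQ $\varphi$ is built from Boolean conjunctive queries (CQs), which may contain individual names, using $\neg$, $\vee$, $\mathbf X$ and $\mathbf U$. The operators $\mathbf F$ and $\mathbf G$ are the usual abbreviations. A TKB *entails* $\varphi$ if all its models satisfy $\varphi$ at time $0$.

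Throughout, $(\mathcal T,\Lambda)$ and $\varphi$ belong to an input of size $n\ge2$, and *exponential* means $2^{\mathrm{poly}(n)}$. The set of individual names in $\varphi$ is $N$.

A *valuation* is a subset of the CQs in $\varphi$, and $\mathbb V$ is the set of all valuations. The valuation of an interpretation consists of the CQs it satisfies. Whether a model satisfies $\varphi$ depends only on its sequence of valuations. By [15], we can construct in exponential time a nondeterministic Büchi automaton $\mathcal B$ over $\mathbb V$ that accepts exactly the sequences **violating** $\varphi$. Let $Q$ be its set of states and $Q_0$ its set of initial states. For $Z\subseteq Q$ and $Y\subseteq\mathbb V$, let $\delta(Z,Y)$ be the set of states reachable from $Z$ by reading one valuation from $Y$.

### 2.2 Types and Colors

Let $\mathsf{cl}$ consist of the subconcepts of $\mathcal T$ and the concept names of the input. The *type* of an element is the set of concepts in $\mathsf{cl}$ that it satisfies. The set $\mathsf{Tp}$ of types occurring in models of $\mathcal T$ is computable in exponential time. We write $t\to_r t'$ if $C\in t'$ implies $\exists r.C\in t$ for all $\exists r.C\in\mathsf{cl}$. The types at the ends of any $r$-edge are related in this way.

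**Lemma 1.** *Adding to an interpretation any set of edges, each an $r$-edge between elements whose types satisfy $t\to_r t'$, changes no type.*

The *color* of an element or type is the set of rigid concept names of the input that it satisfies. The set of all colors is $\mathsf{Col}$. Let $G\subseteq\mathsf{Col}$, and let $\gamma$ assign colors to finitely many individuals. We write $\mathsf{Val}_{G,\gamma}(\mathcal A)$ for the set of valuations of those models of $(\mathcal T,\mathcal A)$ that respect $\gamma$ and in which exactly the colors in $G$ occur. Without rigid names there is only one color, and we write $\mathsf{Val}(\mathcal A)$.

The next lemma is a standard decomposition (cf. [2]).

**Lemma 2.** *Suppose that no role name is rigid.*

1. *Let $U\supseteq N$ be a finite set of individuals. Let $(\mathcal I_i)$ be a sequence of interpretations in which the same colors occur and which agree on the color of each individual in $U$. Then there are interpretations $\mathcal J_i$ over one domain, agreeing on individual names and rigid names, such that $\mathcal J_i$ and $\mathcal I_i$ satisfy the same equality-free first-order sentences over the input signature and $U$.*
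2. *A word $\Phi_0\Phi_1\cdots$ is the valuation sequence of a model of $(\mathcal T,\mathcal A_0\cdots\mathcal A_{\ell-1})$ iff there are $G$ and $\gamma$, with $\gamma$ defined on $N$ and the individuals of the ABoxes, such that $\Phi_i\in\mathsf{Val}_{G,\gamma}(\mathcal A_i)$ for all $i$. Here $\mathcal A_i=\emptyset$ for $i\ge\ell$.*

Our ABoxes will be much larger than the input, so we need a bound that treats their size separately. It follows from the technique of Lutz [13].

**Lemma 3.** *Membership in $\mathsf{Val}_{G,\gamma}(\mathcal A)$ is decidable in space polynomial in the size of $\mathcal A$ and $\gamma$ and exponential in $n$.*

## 3 The TKB Alignment Problem

We use the edit model of [6]. Inserting or removing an assertion has a positive cost. For complexity statements, these costs must be finitely represented. Call an individual *fresh* if it does not occur in the input. We assume that the cost of an operation does not change when its fresh individuals are replaced by arbitrary fresh individuals. The resulting finite table consists of rationals in binary and is part of the input. Unit costs are a special case.

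The least cost of turning $\mathcal A$ into $\mathcal A'$ is denoted $d(\mathcal A,\mathcal A')$. It is the cost of removing $\mathcal A\setminus\mathcal A'$ and inserting $\mathcal A'\setminus\mathcal A$. A *modification* reads $\Lambda$ from left to right and produces a new sequence by three kinds of steps:

- *fix* replaces the next ABox $\mathcal A$ by some $\mathcal A'$, at cost $d(\mathcal A,\mathcal A')$;
- *add* inserts an ABox $\mathcal A'$, at cost $1+d(\emptyset,\mathcal A')$;
- *del* drops the next ABox $\mathcal A$, at cost $1+d(\mathcal A,\emptyset)$.

**Definition 1 (TKB Alignment).** A *solution* is a modification of $\Lambda$ whose result $\Lambda'$ is such that $(\mathcal T,\Lambda')$ is consistent and entails $\varphi$. *TKB Alignment* is the problem of computing a solution of least cost, or reporting that there is none.

In [6], consistency is imposed by the construction, which admits only ABoxes consistent with $\mathcal T$. We make it part of the definition, and our lower bounds rely on it.

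We assume that $\mathcal T$ is satisfiable, as otherwise there is no solution. We also consider only assertions over the concept and role names of the input. Other assertions have no effect, since they can be satisfied by interpreting their names as full relations. As usual, space bounds do not count the write-only output tape.

### 3.1 Solving TKB Alignment in Exponential Space

In this subsection no name is rigid. Fix a fresh individual $b_t$ for each $t\in\mathsf{Tp}$, and call an ABox *small* if it uses no other fresh individuals. Small ABoxes have exponential size. The merging argument of [1, 9] shows that they suffice.

**Lemma 4.** *Let $\mathcal A$ contain no fresh individuals, and let $\mathcal A'$ be consistent with $\mathcal T$. There is a small ABox $\mathcal A''$ with $\emptyset\ne\mathsf{Val}(\mathcal A'')\subseteq\mathsf{Val}(\mathcal A')$ and $d(\mathcal A,\mathcal A'')\le d(\mathcal A,\mathcal A')$.*

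The algorithm of [6] applies a subset construction to a doubly exponential parity automaton. We apply it directly to $\mathcal B$, as is done for bad prefixes in [11], and we label edges with small ABoxes.

**Definition 2 (Alignment graph).** The nodes are the pairs $(i,Z)$ with $0\le i\le\ell$ and $Z\subseteq Q$. The initial node is $(0,Q_0)$. A node $(\ell,Z)$ is a *target* if $\mathcal B$ accepts no word in $\mathsf{Val}(\emptyset)^\omega$ from a state in $Z$. With $\mathcal A'$ ranging over the small ABoxes consistent with $\mathcal T$, the edges leaving $(i,Z)$ are:

- a fix edge to $(i+1,\delta(Z,\mathsf{Val}(\mathcal A')))$, if $i<\ell$;
- an add edge to $(i,\delta(Z,\mathsf{Val}(\mathcal A')))$;
- a del edge to $(i+1,Z)$, if $i<\ell$.

Each edge is labelled with its step and weighted with the cost of that step.

**Lemma 5.** *Every path from the initial node to a target is labelled by a solution. For every solution, there is such a path of no greater cost.*

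Nodes and edges have descriptions of exponential size, so we can search the graph without storing it.

**Theorem 1.** *Without rigid names, TKB Alignment is solvable in exponential space, and hence in doubly exponential time.*

### 3.2 Lower Bounds

A finite word is a *good prefix* of an LTL formula if all its infinite extensions satisfy the formula. Kupferman and Vardi [10] proved that it is ExpSpace-complete to decide whether a formula has a bad prefix, that is, whether its negation has a good one. Finding good prefixes is a special case of alignment.

**Theorem 2.** *Without rigid names, deciding whether a solution exists is ExpSpace-complete. Moreover, for every $k\ge1$ there is a solvable instance of size polynomial in $k$ for which every solution produces at least $2^{2^k}$ ABoxes. Both lower bounds hold for unit costs, the fixed TBox $\{A\sqcap\bar A\sqsubseteq\bot\}$, and $\Lambda$ consisting of one empty ABox.*

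## 4 The Alignment Problem with Rigid Names

With rigid names, we cannot shrink each ABox separately, because two individuals with the same type at one time may have to remain distinct at another. We therefore classify individuals by their whole sequence of types. Their number then grows with the length of the solution, and the main task is to bound that length.

### 4.1 Canonical TKBs and Thresholds

A *bundle* is a finite nonempty family of models of $\mathcal T$ over one domain that agree on individual names and rigid names. Let $P$ be a finite nonempty set of *positions*. A tuple $w\in\mathsf{Tp}^P$ is *coherent* if some bundle $(\mathcal I_i)_{i\in P}$ has an element whose type in $\mathcal I_i$ is $w_i$ for every $i$. Members of a bundle can be repeated or omitted. Hence a tuple is coherent whenever all its entries occur in one coherent tuple.

**Definition 3 (Canonical TKB).** A *plan* is a family $u=(u_i)_{i\in P}$ of maps $u_i:N\to\mathsf{Tp}$ such that $(u_i(a))_{i\in P}$ is coherent for each $a\in N$. This tuple is the *profile* of $a$. For every coherent $w\in\mathsf{Tp}^P$, take a fresh individual $b_w$ with profile $w$. For all these individuals $e,e'$, with profiles $w,w'$, the ABox $\mathcal A^u_i$ contains:

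- $A(e)$, if $A$ is a concept name in $w_i$;
- $r(e,e')$, if $r$ is not rigid and $w_i\to_r w'_i$;
- $r(e,e')$, if $r$ is rigid and $w_j\to_r w'_j$ for all $j\in P$.

If $P$ is ordered, $\Lambda^u$ is the sequence of these ABoxes.

**Lemma 6.** *Every TKB $(\mathcal T,\Lambda^u)$ is consistent. If $(\mathcal T,\Lambda')$ is consistent and $\Lambda'$ is nonempty, there is a plan $u$ of the same length such that every valuation sequence of a model of $(\mathcal T,\Lambda^u)$ is also that of a model of $(\mathcal T,\Lambda')$.*

**Definition 4 (Realizability and thresholds).** A *letter* is an element of $\mathsf{Tp}^N\times\mathbb V$, and $\lambda$ is the number of letters. A *scenario* is a family $z=(u_i,\Phi_i)_{i\in P}$ of letters such that $u$ is a plan.

For $\Theta\subseteq\mathbb V$, the pair $(z,\Theta)$ is *realizable* if there is a bundle indexed by $P\uplus\Theta$ such that $\mathcal I_i$ satisfies $\mathcal A_i^u$ and has valuation $\Phi_i$ for $i\in P$, and $\mathcal I_\Phi$ has valuation $\Phi$ for $\Phi\in\Theta$.

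A number $K\ge1$ is a *threshold* if every realizable pair $(z,\Theta)$ remains realizable when we add a position whose letter already occurs at least $K$ times in $z$.

The set $\Theta$ accounts for the time points after the last ABox. For a plan $u$ of length $\ell$, a word $\Phi_0\Phi_1\cdots$ is the valuation sequence of a model of $(\mathcal T,\Lambda^u)$ iff
$$\big((u_i,\Phi_i)_{i<\ell},\ \{\Phi_i\mid i\ge\ell\}\big)$$
is realizable. Realizability does not depend on the order of the positions.

It is not obvious that a threshold exists, since every new position enlarges the set of individuals $b_w$. Removing repeated positions is easy.

**Lemma 7.** *Let $u$ and $u'$ be plans on $P$ and $P'$. Let $\sigma:P\to P'$ and $\iota:P'\to P$ satisfy $u=u'\circ\sigma$ and $\sigma\circ\iota=\mathrm{id}$. If a bundle realizes $((u_i,\Phi_i)_{i\in P},\Theta)$, then $((u'_j,\Phi_{\iota(j)})_{j\in P'},\Theta)$ is realized by keeping the members indexed by $\iota(P')\uplus\Theta$ and interpreting $b_w$ as $b_{w\circ\sigma}$.*

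In particular, realizability is preserved when we reduce the number of occurrences of a letter but keep at least one. Together with a threshold, this bounds the size of solutions.

**Lemma 8.** *Let $K$ be a threshold and $R=K|\mathbb V|\lambda$. If there is a solution, there is one whose result has at most $\ell^*=(R+1)2^{|Q|}$ ABoxes and at most $|N|+\ell^*|\mathsf{Tp}|^{R+1}$ individuals.*

### 4.2 Solving TKB Alignment with Rigid Concept Names

If no role is rigid, time points interact only by excluding colors for individuals. At most $|\mathsf{Col}|$ time points are needed to exclude all colors for one individual. This yields an exponential threshold.

**Lemma 9.** *If no role name is rigid, then $|\mathsf{Tp}|\,|\mathsf{Col}|^2+1$ is a threshold, and realizability for scenarios of exponential length is decidable in exponential space.*

**Theorem 3.** *With rigid concept names and no rigid role names, deciding whether a solution exists is ExpSpace-complete, and TKB Alignment is solvable in doubly exponential space.*

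Thus the triply exponential time bound of [6] holds even with rigid concept names.

### 4.3 Solving TKB Alignment with Rigid Role Names

Rigid roles carry an entire graph from one time point to the next. To handle this, we use the Graham–Rothschild theorem to extract from a very long bundle a short, highly regular one. Copies of the short bundle can then be assembled into bundles of any length. Using Ramsey theory to make a witness regular is an idea familiar from canonical functions in constraint satisfaction [3].

For a list $v$ of letters and a nonempty set $S$ of letters, let $vS^M$ consist of $v$ followed by $M$ *rounds*, each listing every letter of $S$ once.

**Lemma 10.** *There is a nondecreasing function $g$, computable uniformly from the input, with the following property. If $(vS^{g(|v|)},\Theta)$ is realizable, then $(vS^M,\Theta)$ is realizable for every $M\ge1$.*

**Lemma 11.** *A threshold can be computed from the input.*

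**Theorem 4.** *TKB Alignment with rigid concept and role names is solvable.*

The bounds obtained in this way are very large, and non-elementary growth is unavoidable. Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(j+1)=2^{\mathrm{tow}(j)}$.

**Theorem 5.** *For every $k\ge2$, there is a solvable instance of size polynomial in $k$, with rigid concept names and two rigid role names, for which every solution produces more than $\mathrm{tow}(k-1)$ ABoxes. It has unit costs and the fixed query $\mathbf G\,\exists x.E(x)$. Hence TKB Alignment with rigid concept and role names is not solvable in elementary time.*

## 5 Discussion and Future Work

Without rigid names, the existence of an alignment for an $\mathcal{ALC}$ TKB has the same complexity as the existence of a good prefix in propositional LTL, and cost optimization fits within the same space bound. Rigid concept names leave the complexity of existence unchanged. Rigid role names separate alignment sharply from entailment, which remains in 2-ExpTime [2].

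Two questions remain open. With rigid concept names, we do not know whether an optimal solution can be computed in exponential space. With rigid role names, Theorem 5 concerns the size of solutions, so it does not rule out an elementary test for their existence.

## Appendix A. Proofs

### A.1 Proofs from Section 2

**Proof of Lemma 1.** We show by induction that every concept in $\mathsf{cl}$ keeps its extension. The only case to check is $\exists r.C$ with a new $r$-edge into an instance of $C$. By induction, $C$ was already in the type of the target. So $\exists r.C$ was already in the type of the source. ∎

**Proof of Lemma 2.** For Item 1, we may assume that each $\mathcal I_i$ is countable. Replace every element by countably many copies, which inherit its concept names and edges. Interpret the individuals in $U$ by pairwise distinct copies of their former values. This preserves equality-free sentences.

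Every occurring color now has countably infinitely many unnamed elements. So there are bijections between the domains that preserve colors and the individuals in $U$. Identify the domains along these bijections, and interpret all remaining names uniformly.

In Item 2, the forward direction is immediate, and the converse follows from Item 1. ∎

**Proof of Lemma 3.** We test whether $\Phi\in\mathsf{Val}_{G,\gamma}(\mathcal A)$, where we may assume $G\neq\emptyset$. Add to $\mathcal A$ the atoms of each $q\in\Phi$, with new individuals for its variables. Extend $\gamma$ by one new individual for each color in $G$. Let $U$ consist of $N$ and the individuals of $\mathcal A$ and $\gamma$. We now seek a model of $(\mathcal T,\mathcal A)$ that respects $\gamma$, uses only colors in $G$, and satisfies no CQ of $\varphi$ outside $\Phi$.

By unravelling, it suffices to consider *forest models*. Their roots are the individuals in $U$, and the only edges into roots are those asserted in $\mathcal A$. Every other element lies in a tree below a root and has exactly one incoming edge. The unravelling preserves concepts and maps homomorphically to the original model, so it creates no new query match.

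*Matches in forest models.* Consider a match of a CQ $q$. Let $V$ be a connected component of the variables sent to non-roots, where role atoms provide the connections. No atom leads out of $V$. In the subquery on $V$, repeatedly identify variables that have a common successor. The match respects these identifications. The result is therefore a directed tree with one role per edge, which we read as a concept $C_V$.

If any atoms enter $V$, their targets are sent to depth 1 and are identified with the top of this tree. These atoms thus have one role $r$, and their sources are sent to one root.

There are at most two candidates for $V$ per variable. If no atom enters $V$, then $V$ is a connected component of $q$. If an atom enters at $x$, then $V$ is obtained by giving $x$ level 1 and closing under two rules:

- successors of a variable of level $j$ have level $j+1$;
- predecessors of a variable of level $j\ge2$ have level $j-1$.

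Discard candidates that contain an individual name, have conflicting levels, or do not yield a tree. Extend $\mathsf{cl}$ by the remaining concepts $C_V$ and $\exists r.C_V$ and their subconcepts. The resulting set $\mathsf{cl}^+$ has polynomial size.

A *witness* for $q$ is a partial map from its terms to $U$ that fixes its individual names and satisfies the atoms within its domain. In addition, each component $V$ of the remaining variables must be a candidate with no outgoing atom, and one of the following must hold:

- no atom enters $V$, and $C_V$ is nonempty;
- the entering atoms have one role $r$ and end at the top of the tree, and their sources are mapped to one root, which satisfies $\exists r.C_V$.

We have seen that every match gives a witness. Conversely, a witness extends to a match by the semantics of $C_V$.

*The algorithm.* Enumerate all sets $X$ of subsets of $\mathsf{cl}^+$ and all maps $\theta:U\to X$. With $\to_r$ taken over $\mathsf{cl}^+$, check the following.

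1. Every $t\in X$ respects the Boolean connectives and $\mathcal T$, and has its color in $G$.
2. For each $\exists r.C\in t\in X$, there is $t'\in X$ with $C\in t'$ and $t\to_rt'$.
3. The map $\theta$ respects $\gamma$ and the concept assertions, and $\theta(e)\to_r\theta(e')$ for $r(e,e')\in\mathcal A$.
4. No CQ of $\varphi$ outside $\Phi$ has a witness, where roots have the types given by $\theta$ and "nonempty" means "occurs in a member of $X$".

A forest model of the required kind supplies such $X$ and $\theta$. Conversely, given $X$ and $\theta$, attach successors recursively according to Item 2. By induction on concepts, each element has the type that labels it, so Item 4 excludes the forbidden matches. The set $X$ takes exponential space, $\theta$ takes $|U|\cdot\mathrm{poly}(n)$ bits, and witnesses can be enumerated one at a time. ∎

### A.2 Proofs from Section 3

**Proof of Lemma 4.** Take a model of $(\mathcal T,\mathcal A')$. Let $h$ fix the input individuals and send each fresh individual of type $t$ to $b_t$. Put $\mathcal A''=h(\mathcal A')$.

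Interpret each $b_t$ that is used by an element of type $t$, and add the edges asserted in $\mathcal A''$. By Lemma 1, this gives a model of $(\mathcal T,\mathcal A'')$. Any model of $\mathcal A''$ becomes a model of $\mathcal A'$, with the same valuation, when each individual $e$ is interpreted as $h(e)$.

Finally, $\mathcal A\setminus\mathcal A''\subseteq\mathcal A\setminus\mathcal A'$ and $\mathcal A''\setminus\mathcal A\subseteq h(\mathcal A'\setminus\mathcal A)$. Since $h$ preserves the cost of each operation, the cost does not increase. ∎

**Proof of Lemma 5.** By Lemma 2, the valuation sequences of the models of $(\mathcal T,\mathcal A'_0\cdots\mathcal A'_{m-1})$ form the language
$$\mathsf{Val}(\mathcal A'_0)\cdots\mathsf{Val}(\mathcal A'_{m-1})\,\mathsf{Val}(\emptyset)^\omega .$$
For the result of a path, this language is nonempty. If the path ends in $(\ell,Z)$, the language contains no word accepted by $\mathcal B$ exactly when $(\ell,Z)$ is a target.

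Given any solution, apply Lemma 4 to each fix and add step. The language stays nonempty and does not grow, and the cost does not increase. The new solution labels a path to a target. ∎

**Proof of Theorem 1.** Multiply all costs by a common denominator, so that weights are integers with polynomially many bits. By Lemma 3, edges and targets can be recognized in exponential space. The graph has doubly exponentially many nodes. If a target is reachable, some cheapest path to a target is simple, so its length and weight have exponentially many bits.

Let $\mathrm{Reach}(v,j,C)$ state that some path from $v$ to a target has at most $j$ edges and weight at most $C$. For $j$ and $C$ with exponentially many bits, we can check this by guessing one edge at a time. By Savitch's theorem, it is decidable in deterministic exponential space.

For the initial node, find the least feasible $C$ and then the least feasible $j$. If there are none, report that there is no solution. Otherwise, enumerate the edges leaving the current node until one, with weight $c$ and endpoint $v'$, satisfies $\mathrm{Reach}(v',j-1,C-c)$. Output its label and continue with these values until a target is reached. By Lemma 5, the output is an optimal solution. ∎

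**Proof of Theorem 2.** Membership follows from Theorem 1. Given an LTL formula $\theta$, obtain $\varphi$ by replacing each proposition $p$ by $A(a_p)$. Use the TBox and the sequence $\Lambda$ from the statement.

A good prefix yields a solution: at each position, assert $A(a_p)$ if $p$ holds and $\bar A(a_p)$ otherwise. Conversely, let a solution produce $\mathcal A'_0\cdots\mathcal A'_{m-1}$, and put $x_i=\{p\mid A(a_p)\in\mathcal A'_i\}$. Every infinite extension of $x_0\cdots x_{m-1}$ comes from a model, namely one that makes exactly the asserted facts true before time $m$ and leaves $\bar A$ empty afterwards. So this word is a good prefix of length $m$. Hardness now follows from [10].

For the length bound, we use a standard counter encoding. The propositions $p_1,\dots,p_k$ encode an address, $b$ a bit, and $c$ a carry. With $\oplus$ denoting exclusive or, let
$$\begin{aligned}
\mathit{first}&=\textstyle\bigwedge_j\neg p_j,\qquad \mathit{last}=\bigwedge_j p_j,\qquad \mathit{hit}=\bigwedge_j(p_j\leftrightarrow\mathbf{GF}p_j),\\
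\mathit{inc}&=\textstyle\bigwedge_j\big(\mathbf Xp_j\leftrightarrow(p_j\oplus\bigwedge_{i<j}p_i)\big),\qquad \mathit{next}=\neg\mathit{hit}\ \mathbf U\ (\mathit{hit}\wedge b),\\
\mathit{step}&=\mathit{inc}\wedge\big(\mathbf Xc\leftrightarrow(\mathit{last}\vee(b\wedge c))\big)\wedge\big(\mathit{hit}\to(\mathbf X\,\mathit{next}\leftrightarrow(b\oplus c))\big),\\
\theta_k&=\mathit{first}\wedge c\wedge\neg\mathit{next}\wedge\big(\mathit{step}\ \mathbf U\ (\mathit{last}\wedge b\wedge c)\big).
\end{aligned}$$
In any infinite word, $\mathit{hit}$ selects one address. A finite word can be extended so as to select any address.

Let $W$ list the numbers $0,\dots,2^{2^k}-1$ in blocks of $2^k$ addressed bits, least significant bit first. The carry holds at a position iff all earlier bits of its block are 1. Then $\mathit{last}\wedge b\wedge c$ first holds at the final position of $W$. The word $W$ followed by a copy of its first block is a good prefix of $\theta_k$.

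We claim that a good prefix $x$ of length $|W|$ equals $W$. Suppose that they agree before position $i$. Then $\mathit{step}$ holds before $i$ in every extension of $x$, so the address and the carry at $i$ are correct. Choose an extension that selects this address. The bit at $i$ is then determined by $\neg\mathit{next}$ at position $0$ if $i<2^k$, and by $\mathit{step}$ at position $i-2^k$ otherwise. This proves the claim.

A shorter good prefix could be extended to a good prefix of length $|W|$ other than $W$. So every good prefix has length at least $|W|\ge2^{2^k}$. ∎

### A.3 Proofs from Section 4

**Proof of Lemma 6.** For each individual of Definition 3, take a bundle witnessing that its profile is coherent. Form the disjoint union of these bundles, interpret each individual by its witness, and add the asserted edges. Lemma 1 applies at each position, and the same rigid edges are added at all positions. Repeating the first interpretation at all later times gives a model.

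For the second claim, take a model of $(\mathcal T,\Lambda')$, and let $u_i(a)$ be the type of $a$ at time $i$. Let $h$ fix $N$ and send every other individual to $b_w$, where $w$ is its sequence of types at the positions of $\Lambda'$. Then $h$ maps the $i$-th ABox of $\Lambda'$ into $\mathcal A^u_i$. Interpreting $e$ as $h(e)$ therefore turns any model of $(\mathcal T,\Lambda^u)$ into a model of $(\mathcal T,\Lambda')$ with the same valuations. ∎

**Proof of Lemma 7.** If $w$ is coherent, so is $w\circ\sigma$. The map that fixes $N$ and sends $b_w$ to $b_{w\circ\sigma}$ composes every profile with $\sigma$. By Definition 3, it sends $\mathcal A_j^{u'}$ into $\mathcal A^u_{\iota(j)}$. Valuations are unchanged because $N$ is fixed. ∎

**Proof of Lemma 8.** Call a scenario $z=(u_i,\Phi_i)_{i<\ell}$ *winning* if $(\mathcal T,\Lambda^u)$ entails $\varphi$ and all its models have valuation $\Phi_i$ at each $i<\ell$.

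*A winning scenario exists.* Take the result of a solution, appending an empty ABox if it has length $0$, and let $\ell$ be its length. Choose a model for which the set of pairs $(q,i)$, with $q$ a CQ of $\varphi$ true at time $i<\ell$, is maximal under inclusion. For each such pair, add the atoms of $q$ to the $i$-th ABox, with new individuals for the variables.

The TKB remains consistent and entails $\varphi$. By maximality, all its models have the same valuations before time $\ell$. Lemma 6 now gives a winning scenario.

*Marked positions.* In any scenario, *mark* the first $K|\mathbb V|$ occurrences of each letter, or all of them if there are fewer. At most $R$ positions are marked. We claim:

> (∗) Let $z$ be winning, and let $P'$ be a set of its positions containing all marked ones. If $((u_i,\Psi_i)_{i\in P'},\Theta)$ is realizable, then $\Psi_i=\Phi_i$ for all $i\in P'$, and $(z,\Theta)$ is realizable.

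For $j\notin P'$, at least $K|\mathbb V|$ positions $i\in P'$ have $u_i=u_j$. At least $K$ of them have the same $\Psi_i$. Since $K$ is a threshold, we can add $j$ with their letter. Doing this for every $j\notin P'$ gives a realizable pair with plan $u$. Its bundle extends to a model of $(\mathcal T,\Lambda^u)$, so its valuations are those of $z$. This proves (∗).

*The number of ABoxes.* Take a shortest winning scenario $z$, of length $\ell$. For $0\le j\le\ell$, let $Z_j$ be the set of states that $\mathcal B$ reaches on $\Phi_0\cdots\Phi_{j-1}$. If $\ell>\ell^*$, there are $j<j'$ with $Z_j=Z_{j'}$ and no marked position in $[j,j')$. Delete this interval.

By (∗), each model of the shorter canonical TKB has the remaining valuations $\Phi_i$, followed by some infinite word $\beta$. Also by (∗), $\Phi_0\cdots\Phi_{\ell-1}\beta$ comes from a model of $(\mathcal T,\Lambda^u)$, so $\mathcal B$ rejects it. Since $Z_j=Z_{j'}$, the shortened word is rejected too. The shorter scenario is thus winning, a contradiction.

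*The number of individuals.* For each $i<\ell$, let $P_i$ consist of $i$ and the marked positions. Choose a letter-preserving map $\sigma_i$ from all positions to $P_i$ that is the identity on $P_i$. Restrict $\Lambda^u$ to $N$ and the individuals $b_{w\circ\sigma_i}$, where $i<\ell$ and $w\in\mathsf{Tp}^{P_i}$ is coherent. The resulting TKB is consistent and satisfies the stated bounds.

Consider a model of it with valuation sequence $\Psi_0\Psi_1\cdots$, and put $\Theta=\{\Psi_j\mid j\ge\ell\}$. The construction of Lemma 7 for $\sigma_i$ uses only individuals that we kept. Hence $((u_j,\Psi_j)_{j\in P_i},\Theta)$ is realizable for every $i<\ell$. By (∗), $\Psi_i=\Phi_i$ for all $i<\ell$, and $(z,\Theta)$ is realizable. So $\Psi_0\Psi_1\cdots$ also comes from a model of $(\mathcal T,\Lambda^u)$, and it satisfies $\varphi$.

Deleting the input ABoxes and adding the restricted ones is therefore a solution. ∎

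**Proof of Lemma 9.** A tuple $w$ is coherent iff all its entries have the same color. Necessity is clear. For sufficiency, take one model of $\mathcal T$ realizing all the types $w_i$. In its $i$-th copy, let a fixed new individual denote an element of type $w_i$, and apply Lemma 2.

For $\nu:N\to\mathsf{Tp}$ and $f:\mathsf{Tp}\to2^{\mathsf{Col}}$, define an ABox $\mathcal A(\nu,f)$ as follows. Its individuals are the $a\in N$, with assigned type $\nu(a)$, and individuals $b_{t,c}$ for $c\in f(t)$, with assigned type $t$. It asserts all concept names in the assigned types and all edges allowed by $\to_r$. For $\gamma:N\to\mathsf{Col}$, let $\gamma_f$ extend $\gamma$ by giving $b_{t,c}$ the color $c$.

We claim that $((u_i,\Phi_i)_{i\in P},\Theta)$ is realizable iff there are $G$, $\gamma$ and $(f_i)_{i\in P}$ such that

1. $\Phi_i\in\mathsf{Val}_{G,\gamma_{f_i}}(\mathcal A(u_i,f_i))$ for all $i\in P$;
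2. $\Theta\subseteq\mathsf{Val}_{G,\gamma}(\emptyset)$;
3. $\bigcap_{i\in P}f_i(w_i)\neq\emptyset$ for every coherent $w\in\mathsf{Tp}^P$.

Given a realizing bundle, read off $G$ and $\gamma$. Let $f_i(t)$ be the set of colors that the bundle gives to individuals $b_w$ with $w_i=t$. Conditions 2 and 3 are immediate. For Condition 1, interpret $b_{t,c}$ as such an individual $b_w$ of color $c$. This works because, without rigid roles, the assertions of $\mathcal A_i^u$ depend only on the $i$-th entries of profiles.

Conversely, choose for each coherent $w$ a color $c_w$ in the intersection. In the model for $i\in P$, interpret $b_w$ as $b_{w_i,c_w}$. In the models for $\Theta$, interpret it by any element of color $c_w$. Lemma 2 gives the bundle, which proves the claim.

If $|P|$ is exponential, then $G$, $\gamma$, $(f_i)$ and $w$ can be enumerated in exponential space. Lemma 3 then gives the space bound.

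For the threshold, order $P$. For every type $t$ and color $c$, *select* the first $|\mathsf{Col}|$ positions $i$ with $c\notin f_i(t)$, or all of them if there are fewer. A letter occurring more than $|\mathsf{Tp}||\mathsf{Col}|^2$ times has an unselected occurrence. Add a copy of this position, with the same function $f_i$, and regard it as unselected. Conditions 1 and 2 persist.

Suppose that Condition 3 now fails for $w$. For each color $c$, choose a position $i_c$ with $c\notin f_{i_c}(w_{i_c})$. We define a tuple $w'$ on the old positions. First put $w'_{i_c}=w_{i_c}$ whenever $i_c$ is selected. Then treat the other colors one at a time. For such a color $c$, there are $|\mathsf{Col}|$ selected positions $j$ with $c\notin f_j(w_{i_c})$. Fewer than $|\mathsf{Col}|$ positions have been assigned so far, so we can put $w'_j=w_{i_c}$ at an unassigned one. Fill the remaining positions with any entry of $w$.

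The tuple $w'$ is coherent and violates Condition 3 for the old scenario, a contradiction. ∎

**Proof of Theorem 3.** Hardness follows from Theorem 2. Take $K$ from Lemma 9, so that $R$ is exponential.

*Existence.* Guess a nonempty scenario $z=(u_i,\Phi_i)_{i<\ell}$ one letter at a time, checking that the color of $u_i(a)$ stays constant for each $a\in N$. Store only the letters at the set $P'$ of marked positions and the set $Z$ of states that $\mathcal B$ has reached. At the end, accept iff every realizable pair $((u_i,\Psi_i)_{i\in P'},\Theta)$ satisfies two conditions:

- $\Psi_i=\Phi_i$ for all $i\in P'$;
- $\mathcal B$ accepts no word in $\Theta^\omega$ from a state in $Z$.

By Lemma 9, this uses exponential space. If there is a solution, there is a winning scenario, and it passes the test by (∗).

Conversely, let $z$ pass the test. Take a model of $(\mathcal T,\Lambda^u)$ with valuation sequence $\Psi_0\Psi_1\cdots$, and put $\Theta=\{\Psi_j\mid j\ge\ell\}$. Choose a letter-preserving surjection $\sigma$ from all positions onto $P'$. For any $i<\ell$, apply Lemma 7 with a map $\iota$ satisfying $\iota(\sigma(i))=i$. The first condition gives $\Psi_i=\Phi_{\sigma(i)}=\Phi_i$. The second then shows that the model satisfies $\varphi$. By Lemma 6, $\Lambda^u$ is the result of a solution. Savitch's theorem gives membership in ExpSpace.

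*Optimization.* By Lemma 8, a solvable instance has a solution of at most doubly exponential cost. Each insertion or removal costs at least $2^{-n}$, and each add step costs at least $1$. All solutions within this cost bound therefore have at most doubly exponential size, up to renaming fresh individuals.

Enumerate the modifications of this size. For each result, enumerate the pairs $G,\gamma$ of Lemma 2 and compute the sets $\mathsf{Val}_{G,\gamma}$ by Lemma 3. The result is consistent iff some pair makes all these sets nonempty. It entails $\varphi$ iff no pair allows a sequence accepted by $\mathcal B$. These tests use doubly exponential space. Output a cheapest modification that passes them. ∎

For Lemma 10, we use the following form of the Graham–Rothschild theorem [7].

> For all positive integers $j\le m$ and $c$, there is $L$ with the following property. For every map from the $j$-block partitions of $[L]$ to a set of size $c$, there is an $m$-block partition of $[L]$ on whose $j$-block coarsenings the map is constant.

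A suitable $L$ can be found by exhaustive search. For a word $y$, let $\mathrm{red}(y)$ be obtained by keeping only the first occurrence of each symbol. We view words as functions on their positions.

**Lemma 12.** *Given a finite alphabet $\Gamma$, a number $m\ge|\Gamma|$ and a number $c$, one can compute $L$ such that the following holds. For every map $F$ from $\Gamma^L$ to a set of size $c$, there is a surjection $\rho:[L]\to[m]$ such that $F(y\circ\rho)$ depends only on $\mathrm{red}(y)$, for $y\in\Gamma^m$.*

**Proof.** A word $x$ is determined by $\mathrm{red}(x)$ and the partition of its positions into classes of equal symbols. Assign to each $j$-block partition the function that sends each repetition-free word of length $j$ to the $F$-value of the corresponding word.

Apply the theorem for $j=1,\dots,|\Gamma|$ in turn, each time to the blocks of the previous partition. For large enough $L$, this gives one $m$-block partition that works for all these $j$. Number its blocks in the order of their least elements, and let $\rho$ send each position to the number of its block. Then $\mathrm{red}(y\circ\rho)=\mathrm{red}(y)$, and the partition of $y\circ\rho$ is a coarsening of the chosen one. ∎

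**Proof of Lemma 10.** Let $P_0$ be the set of positions of $v$. The other positions of $vS^M$ are the pairs $(\alpha,j)\in S\times[M]$. An *index* is a position or a member of $\Theta$. Write $\mathcal A_i^M$ for the canonical ABox at position $i$. For $i\in\Theta$, let $\mathcal A_i^M$ consist of the rigid role assertions of the canonical ABoxes. A realizing bundle satisfies $\mathcal A_i^M$ at every index $i$.

Put $\Omega=\mathsf{Tp}^S$. A profile is then a pair $(p,x)$ with $p\in\mathsf{Tp}^{P_0}$ and $x\in\Omega^M$. For a round $j$, let $x^{(j)}$ be the word over $\Gamma=\Omega\times\{0,1\}$ obtained by flagging the $j$-th symbol of $x$ with $1$ and all others with $0$. The *pattern* of $(x,j)$ is $\mathrm{pat}(x,j)=\mathrm{red}(x^{(j)})$. Let $\Pi$ be the number of repetition-free words over $\Gamma$, and put
$$m=2(n+1)|\Omega|+\Pi .$$

The *description* of an individual $e$ in an interpretation consists of:

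- the types of $e$ and of each $a\in N$;
- the CQs over the input signature, with at most $n$ variables and individual names from $N\cup\{\star\}$, that hold when $\star$ denotes $e$.

Up to renaming variables and repeating atoms, there are finitely many such CQs. So the number of descriptions has a computable bound.

Given a realizing bundle, let $\kappa(x,j)$ list, for every $p$ with $(p,x)$ coherent, the descriptions of $b_{(p,x)}$ at the indices in $P_0\uplus\Theta$ and at the positions of round $j$. The latter are listed by their letters. The number of possible values of $\kappa$ has a computable bound that is independent of the number of rounds.

**Step 1: a regular bundle with $m$ rounds.** Take $L$ from Lemma 12 for $\Gamma$, $m$, and one more than this bound. Let $g(l)$ be the largest such $L$ over all $S$, $\Theta$ and $|v|\le l$. By assumption and Lemma 7, some bundle realizes $(vS^L,\Theta)$. By duplicating elements, we may assume that distinct individuals denote distinct elements.

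Define $F$ on $\Gamma^L$ as follows. A word with underlying word $x\in\Omega^L$ and first flag $1$ at $j$ has value $\kappa(x,j)$. Words without a flag $1$ have a dummy value. Take $\rho$ from Lemma 12. Apply Lemma 7, letting $\sigma$ act on rounds by $\rho$ and $\iota$ by $j\mapsto\min\rho^{-1}(j)$, and letting both fix $P_0$.

This gives a bundle $(\mathcal I_i)$ realizing $(vS^m,\Theta)$, in which the individuals of Definition 3 are still distinct. Its function $\kappa$ satisfies $\kappa(y,j)=F(y^{(j)}\circ\rho)$. Hence, in this bundle,
$$\kappa(y,j)\text{ depends only on }\mathrm{pat}(y,j).\tag{1}$$

**Step 2: a bundle with $M$ rounds.** For $M\le m$, Lemma 7 suffices, so let $M>m$. Let $w=(p,x)$ be a coherent profile for $vS^M$. Call $J\subseteq[M]$ *adequate* for $w$ if $|J|=m$ and $J$ contains the first two occurrences of each symbol of $x$, or its only occurrence.

We identify $J$ with $[m]$ in increasing order. Then $w|J=(p,x|J)$ is a coherent profile for $vS^m$, and
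$$\mathrm{pat}(x|J,j)=\mathrm{pat}(x,j)\qquad\text{for }j\in J.\tag{2}$$
Indeed, $J$ contains the first occurrence of every symbol of $x^{(j)}$.

For each $w$, choose an adequate set $J_w$ that contains, for every $j\in[M]$, a round $j_w$ with $\mathrm{pat}(x,j_w)=\mathrm{pat}(x,j)$. At most $2|\Omega|+\Pi\le m$ rounds are required, so such a set exists. Let $\tau_w$ fix $P_0\uplus\Theta$ and send $(\alpha,j)$ to $(\alpha,j_w)$, viewed through $J_w$ as a position of $vS^m$. Fix one coherent profile $w^*$, for instance a constant tuple.

For each index $i$ of $(vS^M,\Theta)$, construct $\mathcal J_i$ as follows.

1. Take the disjoint union, over all coherent $w$, of a copy of $\mathcal I_{\tau_w(i)}$, called the *$w$-copy*.
2. Interpret $b_w$ as the element $b_{w|J_w}$ of the $w$-copy. Interpret each $a\in N$ as the element $a$ of the $w^*$-copy.
3. Add the edges asserted in $\mathcal A_i^M$.

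The $\mathcal J_i$ have one domain and agree on these individuals. They also agree on rigid names, because the $\mathcal I_i$ do and the added rigid edges do not depend on $i$. Other individual names are interpreted uniformly.

**Step 3: local comparison.** Fix an index $i$. Let $j$ be its round, or $j=1$ if $i\in P_0\uplus\Theta$. Let $W$ be any set of at most $n+1$ coherent profiles that includes $w^*$. By the choice of $m$, some set $J$ contains $j$ and is adequate for all $w\in W$. Let $i'$ be the index of $(vS^m,\Theta)$ that corresponds to $i$ through $J$. The valuations prescribed at $i$ and $i'$ are equal.

Define $\pi(a)=a$ for $a\in N$ and $\pi(b_w)=b_{w|J}$ for $w\in W$. We use two facts.

**(a)** The map $\pi$ sends the assertions of $\mathcal A_i^M$ about these individuals into $\mathcal A_{i'}^m$. This holds because restriction to $J$ only drops entries of profiles, and it keeps the entry at $i$ if $i$ is a position.

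**(b)** For $w\in W$, the description of $b_{w|J_w}$ in $\mathcal I_{\tau_w(i)}$ equals that of $b_{w|J}$ in $\mathcal I_{i'}$. This follows from (1), since (2) gives
$$\mathrm{pat}(x|J_w,j_w)=\mathrm{pat}(x,j_w)=\mathrm{pat}(x,j)=\mathrm{pat}(x|J,j).$$

**Step 4: verification.** Given an assertion of $\mathcal A_i^M$, choose $W$ to cover its individuals. By (b), before any edges are added, each such individual $e$ has the type that $\pi(e)$ has in $\mathcal I_{i'}$. By (a), a concept assertion therefore holds, and a role assertion joins types related by $\to_r$. Lemma 1 shows that $\mathcal J_i$ is a model of $\mathcal T$ and $\mathcal A_i^M$.

Let $\Phi$ be the valuation prescribed at $i$. Every CQ in $\Phi$ holds in the $w^*$-copy, and hence in $\mathcal J_i$.

Conversely, consider a match in $\mathcal J_i$ of a CQ $q$ of $\varphi$. It meets at most $n$ copies. Let $W$ consist of their profiles and $w^*$. For $w\in W$, let $q_w$ consist of the atoms that the match sends to original facts of the $w$-copy. In $q_w$, replace the terms sent to $b_w$ by $\star$. If $w=w^*$, also replace the terms sent to $a\in N$ by $a$.

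By (b), each $q_w$ has a match in $\mathcal I_{i'}$ in which $\star$ denotes $\pi(b_w)$. Different $q_w$ share no variables. We can thus combine these matches, sending every term formerly matched to an individual $e$ to $\pi(e)$. The remaining atoms of $q$ were matched to added edges, and they hold by (a). So $q$ holds in $\mathcal I_{i'}$, which means that $q\in\Phi$.

Hence $(\mathcal J_i)$ realizes $(vS^M,\Theta)$. ∎

**Proof of Lemma 11.** Put $K_0=1$ and $K_{j+1}=\max\{K_j+1,\,g(\lambda K_j)\}$. We show that $K_{\lambda+1}$ is a threshold.

Let $(z,\Theta)$ be realizable, and let the letter $\alpha$ occur at least $K_{\lambda+1}$ times. One of the $\lambda+1$ intervals $[K_j,K_{j+1})$, for $0\le j\le\lambda$, contains no letter's number of occurrences. Let $S$ consist of the letters occurring at least $K_{j+1}$ times, and let $v$ list all other occurrences. Then $\alpha\in S$ and $|v|\le\lambda K_j$. So each letter of $S$ occurs at least $g(|v|)$ times.

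By Lemma 7, $(vS^{g(|v|)},\Theta)$ is realizable. By Lemma 10, so is $(vS^M,\Theta)$ for an $M$ exceeding the length of $z$. A further application of Lemma 7 gives realizability for $z$ with one more occurrence of $\alpha$. ∎

**Proof of Theorem 4.** Lemmas 8 and 11 give a computable bound on the cost of some solution, if one exists. Up to renaming fresh individuals, only finitely many modifications stay within this bound, and they can be listed.

TCQ entailment in $\mathcal{ALC}$ with rigid concept and role names is decidable in doubly exponential time [2]. Consistency is decidable as non-entailment of a contradictory query. The semantics in [2] evaluates queries at the last ABox, but allows the previous-time operator, with which we can return to time $0$. Its unique name assumption is immaterial, since elements can be duplicated.

We can therefore test every listed modification and output a cheapest solution, or report that there is none. ∎

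**Proof of Theorem 5.** The construction uses the slowly growing chromatic number of graphs of overlapping tuples (cf. [4, 12]). It stores information in concepts $\exists s.\neg Z$, which cannot be asserted directly. A similar hiding device appears in [14].

The roles $r,s$ and the concept names $Z_1,\dots,Z_{k+6}$ are rigid. The concept names $A_1,\dots,A_k,E$ are not. For $j\in[k]$ and $c\in[6]$, abbreviate
$$H_j=\exists s.\neg Z_j,\qquad C_c=\exists s.\neg Z_{k+c},\qquad H=H_1\sqcap\dots\sqcap H_k .$$
The TBox consists of
$$\begin{aligned}
&A_{j+1}\sqsubseteq\forall r.A_j,\quad \exists r.A_j\sqsubseteq A_{j+1},\quad A_j\sqcap A_{j+1}\sqsubseteq\bot &&(j<k),&&\text{(T1)}\\
&A_j\sqsubseteq H_j,\quad H\sqsubseteq C_1\sqcup\dots\sqcup C_6 &&(j\le k),&&\text{(T2)}\\
&H\sqcap C_c\sqcap\exists r.(H\sqcap C_c)\sqsubseteq E &&(c\le6).&&\text{(T3)}
\end{aligned}$$
The sequence $\Lambda$ consists of one empty ABox.

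*A solution exists.* By Ramsey's theorem, choose $\ell$ such that every map from the $k$-subsets of $\{0,\dots,\ell-1\}$ to $[6]$ is constant on the $k$-subsets of some $(k+1)$-set. Use the increasing $k$-tuples as individuals. At every time $i<\ell$, assert $A_j(e)$ if the $j$-th entry of $e$ is $i$. Also assert an $r$-edge from $(i_1,\dots,i_k)$ to $(i_2,\dots,i_{k+1})$ whenever $i_1<\dots<i_{k+1}$.

This TKB is consistent. Interpret $r$ and the $A_j$ as asserted, with the $A_j$ empty from time $\ell$ on. Make $s$ and $E$ full and all $Z_j$ empty.

In any model, each tuple satisfies each $H_j$ at some time, and hence at all times. It therefore satisfies some $C_c$ at all times. By the choice of $\ell$, the two ends of some asserted edge share such a concept $C_c$. By (T3), $E$ is nonempty at every time.

*A labelling of tuples.* Put $n_1=6$ and $n_{j+1}=2^{n_j/2}$. Then $n_2=8$, and induction gives $n_k\ge4\,\mathrm{tow}(k-1)$ for $k\ge2$. Call a tuple over $\{0,\dots,n_k-1\}$ *proper* if consecutive entries differ. Following [4], we define maps $f_j$, for $j\le k$, from proper $j$-tuples to $\{0,\dots,n_{k-j+1}-1\}$ such that
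$$f_j(i_1,\dots,i_j)\ne f_j(i_2,\dots,i_{j+1})\quad\text{for every proper }(j+1)\text{-tuple}.\tag{3}$$
Let $f_1$ be the identity. For $j<k$, the two values in (3) have $n_{k-j}/2$ bits, numbered from $0$. Let $p$ be the first bit position at which they differ, and let $b$ be that bit of the first value. Put $f_{j+1}(i_1,\dots,i_{j+1})=2p+b$. If two overlapping tuples give the same $p$, they give different $b$. So (3) holds for $f_{j+1}$. The map $f_k$ takes values in $\{0,\dots,5\}$.

*No solution is short.* Let $(\mathcal T,\Lambda')$ be consistent with $\ell\le n_k$ ABoxes, and fix a model. For each individual $e$ of $\Lambda'$, let $X_j(e)$ be the set of times $i<\ell$ at which $e$ satisfies $A_j$ in this model. Call $e$ *active* if all $X_j(e)$ are nonempty. By (T1), the tuple
$$\mu(e)=(\min X_1(e),\dots,\min X_k(e))$$
is then proper.

We build a new model. Its domain consists of the individuals of $\Lambda'$ and new elements $o_1,\dots,o_{k+6}$.

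- The role $r$ consists of the pairs asserted for $r$ at some time.
- The concept $A_j$ contains exactly the individuals $e$ with $i\in X_j(e)$ at time $i$.
- The concept $Z_j$ contains everything except $o_j$.
- The concept $E$ is full before time $\ell$ and empty from then on.
- The role $s$ consists of its asserted pairs, the pairs $(e,o_j)$ with $X_j(e)\ne\emptyset$, and the pairs $(e,o_{k+c})$ with $e$ active and $c=f_k(\mu(e))+1$.

All assertions hold. The axioms (T1) are inherited from the fixed model. The instances of $H$ are exactly the active individuals, and each of them satisfies exactly one $C_c$. So (T2) holds.

If $r(e,e')$ is asserted, then (T1) gives $X_{j+1}(e)=X_j(e')$ for $j<k$. If both individuals are active, $\mu(e)$ and $\mu(e')$ therefore overlap in a proper $(k+1)$-tuple. By (3), they satisfy different concepts $C_c$. The left-hand sides of (T3) are thus empty.

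We have obtained a model in which $E$ is empty at time $\ell$, so $(\mathcal T,\Lambda')$ does not entail the query. Every solution therefore produces more than $n_k\ge\mathrm{tow}(k-1)$ ABoxes. ∎
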